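\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Threshold and the Minimax Rate for Community Detection
from Pairwise Edge Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation among edges can reveal communities that the edge means do not.
We study the model of Yuan and Qu, in which $M$ independent networks share $N$
nodes and each within-community edge has correlation at least $\rho$ with a
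fraction $\lambda$ of the edges of its community. Their convergence theorem
assumes distinct block means, sparse higher-order correlations, and
$M\gtrsim1/\lambda$. We remove the first two assumptions and show that order
$\log(\ee/\lambda)$ networks suffice. When all edge means equal $1/2$, the
minimax misclassification rate is
$P\{\mathrm{Bin}(M,\rho)\le\log_2(1/\lambda)\}\,\ee^{o(M)}$, provided that
$\log(1/\lambda)=o(M+\log N)$. Consistency therefore has a sharp threshold at
$\rho M=\log_2(1/\lambda)$. The proviso cannot be dropped. For arbitrary block
means and every density $\lambda$, a polynomial-time algorithm has
exponentially small error once $M\ge C\log(\ee/\lambda)$. We identify planted
partition models in which its exponent is the optimal one.
\end{abstract}

\noindent\textit{Keywords:} correlation density, dependent edges, minimax rate,
multiple networks, stochastic block model.

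\section{Introduction}

Many studies record several networks on one set of nodes, such as one trade
network per product or one brain network per subject. The edges inside a
community then tend to appear and disappear together across the sample. This
co-movement carries information on membership even if all edges have the same
mean. In this paper we determine how much information the pairwise
correlations guarantee, when nothing else is known about the dependence inside
a community.

The relevant literature falls into three groups. The first concerns the
stochastic block model (SBM) \cite{holland} with independent edges. Its minimax
misclassification rate was found in \cite{zhangzhou} and attained in polynomial
time in \cite{gao}. Rates and thresholds for multiple networks are given in
\cite{paulchen,chenliuma,lei}. The signal in these results is a difference
between edge probabilities.

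The second group allows dependence of a specified form. Examples are
exponential families with dependence inside blocks \cite{sh,schweinberger}, the
composite SBM \cite{wu}, and the recent multilayer probit model of Shi, Zhang,
Wang and Wang \cite{shi}. The pairwise likelihood of \cite{shi} leaves out the
correlations within a network, which enter the error bounds as a loss of
effective sample size. When whole communities are dependent, the squared
parameter error bound obtained there is of order $1/M$ up to logarithms.

The third group treats correlation as signal. For Gaussian vectors, the
detection of a correlated subset is studied in \cite{abl}. For networks, the
closest work is that of Yuan and Qu \cite{yq}, whose model we adopt. They
truncate the Bahadur representation \cite{bahadur} to obtain an approximate
likelihood. Their main result, Theorem~5.2, bounds the probability that this
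criterion prefers one fixed wrong membership. (We quote \cite{yq} in its arXiv
version.) The theorem requires distinct block means, sparse third- and
fourth-order correlations, and at least order $1/\lambda$ networks, where
$\lambda$ is the correlation density. It comes with no lower bound.

We improve this result in three respects. First, we bound the risk of
estimators of the whole membership, with no gap between the means and no
condition on higher-order correlations. The latter point matters: if the
nonzero correlations are bounded away from zero, the sparsity condition of
\cite{yq} can hold only for $\lambda=O(N^{-2})$
(Proposition~\ref{prop:sparse}). Second, we lower the required number of
networks from order $1/\lambda$ to order $\log(\ee/\lambda)$, using a
polynomial-time algorithm. This order is necessary when the means are equal.
Third, for the case in which all means are $1/2$, the motivating example in
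\cite[Section~3.2]{yq}, we find the minimax exponent as a function of
$(M,\lambda,\rho)$ and the sharp threshold for consistency.

Several of our tools have precedents. The conversion of a correlation $\rho$
into $\rho$ bits per network is modeled on the $\ell_\infty$ case of
Samorodnitsky's inequality \cite{samorodnitsky}. Partitioning by the level sets
of a low-complexity predictor follows work on regularity and multicalibration
\cite{ttv,hkrr}, and we simplify the predictor by Maurey's sampling argument
\cite{pisier}. The lower bounds combine Le Cam's method with pairwise
independent affine maps \cite{cw}. The main new step is Lemma~\ref{lem:key},
which controls a cut chosen after seeing the data. A union bound over cuts is
not available, since there are exponentially many in $N$ and each can fail with
probability as large as $\ee^{-CM}$.

Section~2 fixes notation. Section~3 introduces the estimator that attains the
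threshold, and Section~4 gives the polynomial-time algorithm. Section~5 states
the results and Section~6 discusses their limits. The proofs are in the
Appendix.

\section{Background and Notation}

Let $\cE$ be the set of unordered pairs from $[N]=\{1,\dots,N\}$. We observe
independent copies $Y^1,\dots,Y^M$ of a random network
$Y=(Y_e)_{e\in\cE}\in\{0,1\}^{\cE}$. For $A,B\subseteq[N]$, the set
\[
[A,B]=\big\{\{i,j\}:i\in A,\ j\in B,\ i\ne j\big\}
\]
is called a \emph{rectangle}; it may be empty. A membership $z\in[K]^N$ has
communities $V_k(z)=\{i:z_i=k\}$. For the true membership $z^*$ we write
$V_k=V_k(z^*)$ and $\cE_k=[V_k,V_k]$. The block means form a symmetric matrix
$\mu\in(0,1)^{K\times K}$, and each community has at least $\kappa N$ nodes.
The loss is the misclassified proportion
\[
\ell(z,z^*)=\min_\sigma\frac1N\,\big|\{i:z_i\ne\sigma(z_i^*)\}\big|,
\]
where $\sigma$ ranges over the permutations of $[K]$.

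The parameters $K\ge2$, $\kappa\in(0,1/K)$, $\mu$ and the correlation level
$\rho\in(0,1)$ are fixed. We treat them as known; the likelihood ratios in
\cite[Theorem~5.2]{yq} are likewise evaluated at the true parameters. The
letters $c,C$ denote positive constants that may depend on these parameters and
on an accuracy level $\epsilon$ or $\delta$, but not on $N,M,\lambda$. We write
\[
\cQ=\{\mu_{ab}:a\ne b\},\qquad \beta=\max_{q\in\cQ}\max(q,1-q).
\]

\section{Methodology}

\subsection{The information in pairwise correlations}

Two distinct pairs $e,f\in\cE_k$ are \emph{partners} if
$\corr(Y_e,Y_f)\ge\rho$. In our model each within-community pair has a fraction
at least $\lambda$ of the other pairs of its community as partners, and the
between-community edges are independent. The partners are unknown. With
$M=o(\log N)$ networks, sample correlations are too noisy to find them all. We
use instead the frequencies of the \emph{patterns}
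$(Y_e^1,\dots,Y_e^M)\in\{0,1\}^M$.

The following informal calculation explains the threshold. Let all means be
$1/2$, code the edges by $\pm1$, and start with the partners of one pair $f$.
In each network, keep only those surviving pairs that take the majority value.
If the survivors have average $b$ in that network, the proportion kept is
$(1+|b|)/2\ge2^{|b|-1}$. The survivors were chosen from earlier networks, so
$E|b|\ge E(bY_f)\ge\rho$. After $M$ networks, some pattern should thus have
frequency about $\lambda2^{\rho M}2^{-M}$ or more. Independent edges give each
pattern frequency $2^{-M}$, so an excess appears when
$\rho M>\log_2(1/\lambda)$.

\subsection{The pattern estimator}

We look for a membership whose between-community blocks show no such excess.
The check is made on a family of subsets with short descriptions. Put
$L=\lceil N^{1/4}\rceil$. A \emph{slab} is a set of the form
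\[
\Big\{e\in\cE:\ j_1\le\sum_{l=1}^L\one\{e\in R_l\}\le j_2\Big\},
\]
where $R_1,\dots,R_L$ are rectangles and $j_1,j_2\in\{0,\dots,L\}$. Every
rectangle is a slab. A \emph{mask} is an intersection of $M+2$ slabs, not
necessarily distinct. For $y\in\{0,1\}^M$ let
$w_q(y)=\prod_m q^{y_m}(1-q)^{1-y_m}$. A rectangle $R$ is \emph{$q$-regular} if
\begin{equation}\label{eq:regular}
\big|\{e\in F:(Y_e^1,\dots,Y_e^M)=y\}\big|\le 2w_q(y)|F|+N^{3/2}
\end{equation}
for all masks $F\subseteq R$ and all $y\in\{0,1\}^M$.

A membership $z$ is \emph{admissible} if $|V_k(z)|\ge\kappa N$ for all $k$, and
$[V_a(z),V_b(z)]$ is $\mu_{ab}$-regular for all $a<b$. The \emph{pattern
estimator} $\hat z$ is the first admissible membership in lexicographic order,
or an arbitrary membership if there is none. It does not use $\lambda$, $\rho$
or the within-community means.

\section{Algorithm and Implementation}

The definition of $\hat z$ involves an exhaustive search. When $M$ is a large
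multiple of $\log(\ee/\lambda)$, tests on a bounded number of pairs are enough.

\subsection{Algorithm}

For $x\in[0,1]$ and $b\in\{0,1\}$ define
\begin{equation}\label{eq:W}
W_q(x,b)=(1-b)\frac{x}{q}+b\,\frac{1-x}{1-q}.
\end{equation}
If $Y_e$ is Bernoulli$(q)$ and independent of $b$, then $W_q(Y_e,b)$ has mean
one. For a within-community pair, a suitable $b$ makes the mean smaller than
one (Lemma~\ref{lem:one}).

The algorithm has three tuning constants: $\delta\in(0,1/2)$, a positive
integer $g$, and $c_0>0$. It works with a pool $\cP\subseteq\cE$ of candidate
partners. Let $T=\{e_1,\dots,e_g\}$ be a set of $g$ pairs. A \emph{reference}
for $T$ is a list $(\xi_1,\dots,\xi_g)$, each entry of which is the constant
$0$, the constant $1$, or a variable $Y_f$ with $f\in\cP\setminus T$. Write
$\xi_j^m$ for the value of $\xi_j$ in network $m$. We call $T$ \emph{certified}
if, for every $q\in\cQ$, there is a reference such that
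\begin{equation}\label{eq:hit}
\frac1g\sum_{j=1}^gW_q(Y^m_{e_j},\xi_j^m)\le1-\delta
\end{equation}
holds for at least $\delta M$ values of $m$. A set of pairs is \emph{flagged}
if it contains a certified set.

\medskip
\noindent\begin{minipage}{\linewidth}
\hrule\smallskip
\textbf{Algorithm 1}
\smallskip\hrule\smallskip

\textbf{Step 1.} Put $n=\lceil\ee^{c_0M}\rceil$. If $n\ge N$, take $U=[N]$ and
$\cP=\cE$. Otherwise, independently of the data and of each other, draw a
uniform $n$-subset $U$ of $[N]$ and let $\cP$ consist of $n^2$ independent
uniform draws from $\cE$.\smallskip

\textbf{Step 2.} For each tuple $(A_1,\dots,A_K)$ of disjoint subsets of $U$ of
size $3g+1$, label every $j\in U$ by the least $k$ for which $[\{j\},A_k]$ is
flagged. Let $\hat U_1,\dots,\hat U_K$ be the label classes. Accept them if all
are nonempty and no $[\hat U_a,\hat U_b]$ with $a\ne b$ is flagged. Keep the
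first accepted partition.\smallskip

\textbf{Step 3.} For each $i\in[N]$, let $\tilde z_i$ be the least $k$ for
which $[\{i\},\hat U_k]$ is flagged.\smallskip

In Steps 2 and 3, use label $1$ if no $k$ qualifies. If no partition is
accepted, return an arbitrary $\tilde z$.
\smallskip\hrule
\end{minipage}

\subsection{Computation and tuning}

Since $|U|\le N$ and $|\cP|\le N^2$, the running time is $MN^{O(gK)}$. The
tuning constants are specified in Appendix~\ref{app:alg}. They do not depend on
$N$, $M$ or $\lambda$, so the running time is polynomial and the algorithm
adapts to the correlation density. It needs no initial membership. The degree
of the polynomial is large, and we make no claim of practical efficiency.

\section{Theoretical Results}

\subsection{Minimax rate of membership estimation}

Let $\lambda\in[N^{-2},1]$. We impose three conditions on $z^*$ and the law of
$Y$.

\medskip
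\noindent(A1) $|V_k|\ge\kappa N$ for all $k$, and
$EY_{\{i,j\}}=\mu_{z_i^*z_j^*}$ for all $i\ne j$.

\smallskip
\noindent(A2) The between-community edges are mutually independent, and jointly
independent of the vector of all within-community edges.

\smallskip
\noindent(A3) For each $k$, every $e\in\cE_k$ has at least
$\lambda(|\cE_k|-1)$ partners.

\medskip
\noindent At $\lambda=N^{-2}$, (A3) asks for a single partner, so smaller
positive values add nothing. Hub structures have $\lambda\asymp1/N$ and
exchangeable structures have $\lambda=1$. The remaining pairwise correlations
may have either sign, and all higher-order correlations are free. The internal
edges of different communities may also depend on each other.

The minimax risk is
\[
\cR=\cR(N,M,\lambda)=\inf_{\bar z}\ \sup\ E\,\ell(\bar z,z^*),
\]
where $\bar z$ ranges over possibly randomized estimators and the supremum is
over (A1)--(A3). The rate is governed by
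\begin{equation}\label{eq:pi}
\pi(p,q)=\min\Big\{\frac pq,\ \frac{1-p}{1-q},\
(1-\rho)\frac{p(1-p)}{q(1-q)}\Big\},\qquad
\pi=\max_{k\in[K],\,q\in\cQ}\pi(\mu_{kk},q).
\end{equation}
Note that $0<\pi<1$, and that $\pi=1-\rho$ when all means are equal. Define
\[
d=\frac{\log(1/\lambda)}{\log(1/\beta)},\qquad
I(x)=\begin{cases}
x\log\dfrac{x}{1-\pi}+(1-x)\log\dfrac{1-x}{\pi},&0\le x<1-\pi,\\[6pt]
0,&x\ge1-\pi.\end{cases}
\]
Thus $I$ is the lower-tail rate function of $\mathrm{Bin}(M,1-\pi)$. It is
continuous and nonincreasing, with $I(0)=\log(1/\pi)$.

\begin{theorem}\label{thm:main}
Let $N,M\to\infty$ with $\log(1/\lambda)=o(M+\log N)$. For every matrix $\mu$,
\begin{equation}\label{eq:main}
\cR\le\exp\big[-M\{I(d/M)+o(1)\}\big].
\end{equation}
Equality holds in each of the following cases.
\begin{enumerate}
\item[(i)] All means equal $1/2$. Here $1-\pi=\rho$ and $d=\log_2(1/\lambda)$.
\item[(ii)] $\mu_{kk}=p$ for all $k$, $\mu_{ab}=q$ for all $a\ne b$,
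$\log(1/\lambda)=o(M)$, and either $p=q$ or $\lambda\le\lambda_0$, where
$\lambda_0=\lambda_0(K,\kappa)>0$. Here $\cR=\pi(p,q)^{(1+o(1))M}$.
\end{enumerate}
\end{theorem}

The growth condition allows every $M\to\infty$ when $\lambda=N^{-o(1)}$, and
every $\lambda$ when $M/\log N\to\infty$. The intensity and the density of the
correlation play different roles. The intensity sets the information gained per
network, while the density sets a one-time cost of $\log_2(1/\lambda)$ bits in
case (i). Consistency begins when the gain covers the cost.

\begin{corollary}\label{cor:threshold}
Let all means equal $1/2$ and fix $\epsilon\in(0,1)$. There is $c>0$ such that
the following holds as $N\to\infty$ and $\lambda\to0$ with $\lambda\ge N^{-c}$.
If $\rho M\ge(1+\epsilon)\log_2(1/\lambda)$, then $\cR\to0$. If
$\rho M\le(1-\epsilon)\log_2(1/\lambda)$, then $\liminf\cR>0$.
\end{corollary}

These statements follow from Theorems~\ref{thm:pattern}--\ref{thm:alg}. The
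first of them treats the range near the threshold.

\begin{theorem}\label{thm:pattern}
For every $\epsilon>0$ there are $c,C>0$ such that, under (A1)--(A3) with
$N\ge C$ and $C\le M\le c\log N$, the pattern estimator satisfies
\[
E\,\ell(\hat z,z^*)\le\exp\big[-M\{I(d/M)-\epsilon\}\big].
\]
\end{theorem}

The next theorem supplies the lower bounds. The laws used in its proof have
nonnegative correlations and independent communities, as in \cite{yq}.

\begin{theorem}\label{thm:lower}
Suppose $\mu_{ab}=q$ for all $a\ne b$, and put $\pi_k=\pi(\mu_{kk},q)$. There
are $c,C>0$ and $\lambda_0=\lambda_0(K,\kappa)>0$ such that the following hold
for all $N\ge C$, $M\ge1$ and $\lambda\in[N^{-2},1]$.
\begin{enumerate}
\item[(a)] $\cR\ge c(\pi_1\pi_2)^M$. If $\lambda\le\lambda_0$, then
$\cR\ge c\min(\pi_1,\pi_2)^M$.
\item[(b)] If all means equal $q$, then $\cR\ge c(1-\rho)^M$. If in addition
$M\le c\log(1/\lambda)$, then $\cR\ge c$.
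\item[(c)] If all means equal $1/2$, then
$\cR\ge c\,P\{\mathrm{Bin}(M,\rho)\le(\log_2(1/\lambda)-C)_+\}$.
\end{enumerate}
\end{theorem}

The formula in case (i) of Theorem~\ref{thm:main} can fail when $M$,
$\log(1/\lambda)$ and $\log N$ have the same order.

\begin{proposition}\label{prop:boundary}
Let all means equal $1/2$, and let $\rho<1/8$, $\lambda=N^{-2}$ and
$M=\lceil4\rho^{-1}\log_2N\rceil$. Then $\cR\ge c\,\ee^{-\rho^2M}$ for large
$N$, whereas $I(d/M)\ge\rho/8>\rho^2$.
\end{proposition}

\subsection{Error rate of the algorithm}

\begin{theorem}\label{thm:alg}
For every $\epsilon>0$ there are tuning constants $(\delta,g,c_0)$ and $C>0$
such that, under (A1)--(A3) with $N\ge C$ and $M\ge C\log(\ee/\lambda)$, the
output of Algorithm~1 satisfies
\[
E\,\ell(\tilde z,z^*)\le(\pi\ee^{\epsilon})^M,\qquad
P\{\ell(\tilde z,z^*)>0\}\le N(\pi\ee^{\epsilon})^M.
\]
\end{theorem}

There is no upper limit on $M$ and no restriction on $\lambda$. Order $\log N$
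networks therefore give exact recovery even if each pair has only one partner.
By Theorem~\ref{thm:lower}(b), the order $\log(\ee/\lambda)$ cannot be reduced
when the means are equal. In case (ii) of Theorem~\ref{thm:main}, the exponent
of the algorithm is within $\epsilon$ of the optimal one.

\subsection{Comparison with the approximate likelihood bound}

For a fixed membership with $r$ wrong labels and $M\gtrsim1/\lambda$,
\cite[Theorem~5.2]{yq} states an error probability of order
\begin{equation}\label{eq:yq}
\exp\Big\{-C\frac{r\lambda NM(1+\lambda N^2)}
{1+c\rho_{\max}\kappa_2N\min(r,\kappa_2\lambda N)}\Big\}.
\end{equation}
Here $\rho_{\max}$ is the largest correlation and $\kappa_2N$ bounds the
community sizes. The constant $C$ in that proof depends on the smallest nonzero
correlation, which corresponds to our $\rho$. Condition (C3) of \cite{yq}
includes the fourth-order hypothesis of the next proposition.

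\begin{proposition}\label{prop:sparse}
Assume (A1) and (A3), and let all pairwise correlations in $\cE_k$ be
nonnegative. Suppose that each $e\in\cE_k$ lies in at most $C_0\lambda N^2$
four-element subsets of $\cE_k$ whose standardized variables have a product
with positive mean. Then $\lambda\le CN^{-2}$, where $C$ also depends on $C_0$.
\end{proposition}

For fixed $\rho$, the hypotheses of \eqref{eq:yq} thus force $M\gtrsim N^2$,
and the exponent is then $O(rM/N)$. Theorem~\ref{thm:alg} gives an exponent of
order $M$ against all wrong memberships together, as soon as $M\ge C\log N$.

The rate $\ee^{-cNM}$ suggested in \cite{yq} for exchangeable correlation lies
outside those hypotheses, and no criterion attains it in general. The proof of
Theorem~\ref{thm:lower}(a) gives two exchangeable laws with different
memberships, for any within-community means, such that the two errors of every
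test between them sum to at least $(\pi_1\pi_2)^M$.

\section{Discussion}

Pairwise correlations alone identify the communities from a number of networks
that is logarithmic in the inverse correlation density. With a common
between-community mean, the worst-case error decays exponentially in the number
of networks but not in the number of nodes. The reason is that part of a
community can imitate independent noise in every observed network.

Several questions remain open. We have the sharp threshold constant only when
the means equal $1/2$; for other equal means we have its order. We do not know
whether that constant is attainable in polynomial time, or what the exponent is
in the regime of Proposition~\ref{prop:boundary}. If the between-community
means differ, they carry further information and \eqref{eq:main} need not be
tight. Sparse networks, vanishing $\rho$ and unknown between-community means
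are not treated here.

\appendix
\section{Appendix: Notation and Proofs}

\subsection{Notation}

With $W_q$ as in \eqref{eq:W}, put $G_q(x)=\max_bW_q(x,b)$ and
$\psi_q(x)=\min_bW_q(x,b)$. For $t\ge0$ put $\gamma_t=\pi+(1-\pi)\beta^t$.
Elementary calculus gives
\begin{equation}\label{eq:dual}
\inf_{0<s\le1}s^{-x}\{\pi+(1-\pi)s\}=\ee^{-I(x)},\qquad x\ge0.
\end{equation}
We use Hoeffding's inequality \cite{hoeffding} in the following form. The
average of $n$ independent $[0,1]$-valued variables exceeds its mean by $x$ or
more with probability at most $\ee^{-2nx^2}$. The same bound holds for the
lower tail, and for sampling without replacement.

\subsection{Lemmas}

The first lemma concerns a single network.

\begin{lemma}\label{lem:one}
Fix $k\in[K]$ and $q\in\cQ$.
\begin{enumerate}
\item[(i)] There is a map $\xi:\{0,1\}\to\{0,1\}$, either constant or the
identity, such that $EW_q(Y_e,\xi(Y_f))\le\pi$ for all $e,f\in\cE_k$ with
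$\corr(Y_e,Y_f)\ge\rho$. The case $e=f$ is allowed.
\item[(ii)] Let $f\in\cE_k$, and let $S\subseteq\cE_k$ be a fixed nonempty set
with $\corr(Y_e,Y_f)\ge\rho$ for all $e\in S$. Let $(S^j)$ be a partition of
$S$ that may depend on $Y$, and let $x^j$ be the average of $Y_e$ over $S^j$.
Then, for $t\ge0$,
\[
E\sum_j\frac{|S^j|}{|S|}\,G_q(x^j)^{-t}\le\gamma_t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\mu_{kk}$. The two constant maps give the means $p/q$ and
$(1-p)/(1-q)$. Since
\[
E(1-Y_f)Y_e=EY_f(1-Y_e)=\{1-\corr(Y_e,Y_f)\}\,p(1-p),
\]
the identity gives at most $(1-\rho)p(1-p)/\{q(1-q)\}$. Choosing the map that
attains the minimum in \eqref{eq:pi} proves (i).

For $x\ge q$ we have $G_q(x)=x/q$ and $x=\psi_q(x)q+1-\psi_q(x)$. Convexity
gives $G_q(x)^{-t}\le\psi_q(x)+\{1-\psi_q(x)\}q^t$. For $x\le q$ the same bound
holds with $(1-q)^t$ in place of $q^t$. Hence, for every $x\in[0,1]$,
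\[
G_q(x)^{-t}\le\beta^t+(1-\beta^t)\psi_q(x)
\le\beta^t+(1-\beta^t)W_q(x,\xi(Y_f)).
\]
The right side is affine in $x$. The sum in (ii) is therefore at most
$\beta^t+(1-\beta^t)|S|^{-1}\sum_{e\in S}W_q(Y_e,\xi(Y_f))$, whatever the
partition. Now apply (i).
\end{proof}

The second lemma shows that a regular rectangle covers little of a true
community, however the rectangle is chosen.

\begin{lemma}\label{lem:key}
For each $\delta\in(0,1/2]$ there are $c,C>0$ with the following property.
Assume (A1) and (A3), $N\ge C$ and $1\le M\le c\log N$. Let $q\in\cQ$, and let
$R=R(Y^1,\dots,Y^M)$ be a rectangle that is $q$-regular for every outcome of
the data. Then, for all $k\in[K]$ and $t\ge0$,
\[
\frac{E|R\cap\cE_k|}{|\cE_k|}\le
CM\,9^t\,\ee^{(2+4t)\delta M}\,\lambda^{-t}\gamma_t^M.
\]
\end{lemma}

\begin{proof}
We run the selection of Section~3.1 inside sets on which the conditional
probability of belonging to $R$ is nearly constant. This keeps the survivors
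from drifting out of $R$. Put $\eta=\pi^M$ and
\[
h_e^m=\eta+P(e\in R\mid Y^1,\dots,Y^m),\qquad 0\le m\le M.
\]
For each $e$ this is a martingale with values in $[\eta,2]$. Take $c$ small
enough that $\eta\ge N^{-1/10}$.

\smallskip
\emph{Step 1: discretization.} Fix $m$ and a value of $(Y^1,\dots,Y^m)$. Draw
$R_1,\dots,R_L$ independently from the conditional law of $R$, and set
$\tilde h_e^m=\eta+L^{-1}\sum_l\one\{e\in R_l\}$. By Hoeffding's inequality,
$\max_e|\tilde h^m_e-h^m_e|>\delta\eta/4$ has probability at most
$N^2\exp(-L\delta^2\eta^2/8)$. This is less than one for large $N$. We can
therefore fix the rectangles, as functions of $(Y^1,\dots,Y^m)$, so that
$|\log(\tilde h_e^m/h_e^m)|\le\delta/2$ for all $e$.

Define $H_e^m$ by rounding $\log\tilde h_e^m$ to the nearest multiple of
$\delta$, with ties rounded down, and exponentiating. Then
\begin{equation}\label{eq:H}
\ee^{-\delta}h_e^m\le H_e^m\le\ee^{\delta}h_e^m\le4.
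\end{equation}
Rounding is monotone, so each level set of $e\mapsto H^m_e$ is a slab. The
number of levels is at most $J=\delta^{-1}\log(2/\eta)+3\le CM$.

\smallskip
\emph{Step 2: the starting sets.} Write $\bar a=E|R\cap\cE_k|/|\cE_k|$. The
function $H^0$ is nonrandom, and
$\sum_{e\in\cE_k}H_e^0\ge(\eta+\bar a)|\cE_k|/2$. Hence there is a level
$\tau_0$ such that $F_0=\{e\in\cE_k:H_e^0=\tau_0\}$ satisfies
$\tau_0|F_0|\ge(\eta+\bar a)|\cE_k|/(2J)$. In particular,
\begin{equation}\label{eq:start}
\bar a\le2J\tau_0,\qquad |F_0|\ge\frac{\eta|\cE_k|}{8J}.
\end{equation}
By (A3), each $e\in F_0$ has $\corr(Y_e,Y_f)\ge\rho$ for at least
$\lambda|\cE_k|$ pairs $f\in\cE_k$, counting $f=e$. By double counting there is
an $f\in\cE_k$ for which $S_0=\{e\in F_0:\corr(Y_e,Y_f)\ge\rho\}$ has
$|S_0|\ge\lambda|F_0|$.

In view of \eqref{eq:start}, it suffices to prove
\begin{equation}\label{eq:goal}
\tau_0\le16\cdot9^t\,\ee^{(2+4t)\delta M}\lambda^{-t}\gamma_t^M.
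\end{equation}
Since $\lambda^{-t}\gamma_t^M\ge\eta$, we may assume
$\tau_0>8\eta\,\ee^{2\delta M}$.

\smallskip
\emph{Step 3: the selection process.} For $m=1,\dots,M$, draw $e_m$ uniformly
from $S_{m-1}$, using fresh randomness independent of the data. Set
\[
\tau_m=H^m_{e_m},\qquad F_m=\{e\in F_{m-1}:H_e^m=\tau_m\}.
\]
Let $x_m$ be the average of $Y_e^m$ over $S_{m-1}\cap F_m$, and set
\[
y_m=\one\{x_m\ge q\},\qquad S_m=\{e\in S_{m-1}\cap F_m:Y_e^m=y_m\}.
\]
The set $S_m$ is nonempty because $0<q<1$. Define
\[
u_m=\frac{|S_{m-1}\cap F_m|}{|S_{m-1}|},\qquad
v_m=\frac{|F_m|}{|F_{m-1}|},\qquad
\zeta_m=\frac{\tau_m}{\tau_{m-1}},
\]
and let $u=\prod_mu_m$, $v=\prod_mv_m$, $G=\prod_mG_q(x_m)$ and
$y=(y_1,\dots,y_M)$. By construction,
\begin{equation}\label{eq:sizes}
|S_M|=|S_0|\,u\,G\,w_q(y),\qquad |F_M|=|F_0|\,v.
\end{equation}
Every pair in $S_M$ has pattern $y$. The set $F_M$ contains $S_M$, and it is a
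mask, being the intersection of $\cE_k$ with $M+1$ slabs.

Let $\cG_m$ be generated by $Y^1,\dots,Y^m$ and $e_1,\dots,e_m$, and write
$E_m$ for expectation given $\cG_{m-1}$. The network $Y^m$ is independent of
$\cG_{m-1}$. The martingale property and \eqref{eq:H} give
\[
\ee^{-2\delta}\le E_mH_e^m/\tau_{m-1}\le\ee^{2\delta}
\qquad\text{for all }e\in F_{m-1}.
\]
Given $\cG_{m-1}$ and $Y^m$, each level is selected with probability equal to
its value of $u_m$. Averaging the last display over $S_{m-1}$ and over
$F_{m-1}$ therefore yields, respectively,
\begin{equation}\label{eq:m1}
\bar\zeta_m:=E_m\zeta_m\in[\ee^{-2\delta},\ee^{2\delta}],\qquad
E_m(\zeta_mv_m/u_m)\le\ee^{2\delta}.
\end{equation}

Next, for $0\le a\le1$ and $\zeta>0$ we have
$a^{2/3}\zeta^{1/3}\le a\zeta+\min(\zeta,1/\zeta)^{1/3}$. This is clear for
$\zeta\le1$. For $\zeta>1$ the left side equals
$(a\zeta)^{2/3}(1/\zeta)^{1/3}$, which is at most $a\zeta+1/\zeta$. Different
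levels give different values of $\zeta_m$ in $\ee^{\delta\mathbb Z}$, so
summing over the levels gives
\begin{equation}\label{eq:m2}
E_m(\zeta_m/u_m)^{1/3}\le
\ee^{2\delta}+\sum_{j\in\mathbb Z}\ee^{-\delta|j|/3}=:C_\delta.
\end{equation}
Finally, Lemma~\ref{lem:one}(ii), applied to the partition of
$S_{m-1}\subseteq S_0$ by levels, gives $E_mG_q(x_m)^{-t}\le\gamma_t$. Hence
\begin{equation}\label{eq:m3}
EG^{-t}\le\gamma_t^M.
\end{equation}

\smallskip
\emph{Step 4: change of measure.} The positive variable
$Z=\prod_m\zeta_m/\bar\zeta_m$ has mean one and satisfies
$Z\le\ee^{2\delta M}\tau_M/\tau_0$. Let $Q$ be the probability measure with
density $Z$. Iterating \eqref{eq:m1} and \eqref{eq:m2}, we obtain
\[
E_Q(v/u)\le\ee^{4\delta M},\qquad E_QZ^{-1}=1,\qquad
E_Q\{u(\tau_M/\tau_0)^2\}^{-1/3}\le(3C_\delta)^M.
\]
By three applications of Markov's inequality, the event
\[
\Omega=\Big\{\frac vu\le4\ee^{4\delta M},\quad Z\ge\frac14,\quad
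u\ge\frac{(\tau_0/\tau_M)^2}{64(3C_\delta)^{3M}}\Big\}
\]
has $Q(\Omega)\ge1/4$.

On $\Omega$ we have $\tau_M\ge\tau_0\ee^{-2\delta M}/4>2\eta$. A pair
$e\notin R$ has $h_e^M=\eta$, and hence $H_e^M\le2\eta$. It follows that
$F_M\subseteq R$, so \eqref{eq:regular} applies to $F_M$ and $y$. With
\eqref{eq:sizes} and $|S_0|\ge\lambda|F_0|$, it gives
\[
\lambda G\le\frac{2v}{u}+\frac{N^{3/2}}{w_q(y)\,u\,|F_0|}.
\]
We have $w_q(y)\ge(1-\beta)^M$ and $\tau_0/\tau_M\ge\eta$. By \eqref{eq:start},
on $\Omega$,
\[
w_q(y)\,u\,|F_0|\ge
\Big\{\frac{(1-\beta)\pi^3}{(3C_\delta)^3}\Big\}^M\frac{|\cE_k|}{512J}
\ge N^{3/2}
\]
if $c$ is small and $N$ is large. Neither requirement involves $t$ or
$\lambda$. Thus $\lambda G\le9\ee^{4\delta M}$ on $\Omega$. Using
$Z\le4\ee^{2\delta M}/\tau_0$ and then \eqref{eq:m3}, we conclude that
\[
\frac14\le Q(\Omega)
\le\frac{4\ee^{2\delta M}}{\tau_0}\,P\big(G\le9\ee^{4\delta M}/\lambda\big)
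\le\frac{4\ee^{2\delta M}}{\tau_0}
\Big(\frac{9\ee^{4\delta M}}{\lambda}\Big)^t\gamma_t^M.
\]
This is \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pattern}}

We first show that $z^*$ is admissible with high probability. Fix $a<b$, a mask
$F\subseteq[V_a,V_b]$ and a pattern $y$. By (A2), the count $X$ in
\eqref{eq:regular} is binomial with mean $w_{\mu_{ab}}(y)|F|$. Since
$E\ee^X\le\ee^{2EX}$, the inequality fails with probability at most
$\exp(-N^{3/2})$. There are at most $\{4^{NL}(L+1)^2\}^{M+2}$ masks. For
$M\le\log N$, the number of choices of $(a,b,F,y)$ is therefore
$\exp\{O(N^{5/4}\log N)\}$. For large $N$, the membership $z^*$ is admissible
with probability at least $1-\ee^{-N}$.

Next we relate the loss to the pairs that are cut. Suppose $\hat z$ is
admissible, and let $\Delta$ be the number of true within-community pairs that
it separates. Let $\sigma(k)$ be a most frequent label of $\hat z$ on $V_k$,
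and let $n_k$ count the nodes of $V_k$ with other labels. Each node of $V_k$ is
separated from at least $n_k$ nodes of $V_k$, so
$\Delta\ge\kappa N\sum_kn_k/2$. If $\sum_kn_k<\kappa N$, the size constraint
forces every label to be some $\sigma(k)$. Then $\sigma$ is a permutation and
$\ell(\hat z,z^*)\le\sum_kn_k/N$. Otherwise
$\ell(\hat z,z^*)\le1\le\sum_kn_k/(\kappa N)$. In both cases
$\ell(\hat z,z^*)\le2\Delta/(\kappa N)^2$.

Let $R_{ab}=[V_a(\hat z),V_b(\hat z)]$ if an admissible membership exists, and
$R_{ab}=\emptyset$ otherwise. This rectangle is always $\mu_{ab}$-regular. When
$\hat z$ is admissible, $\Delta=\sum_k\sum_{a<b}|R_{ab}\cap\cE_k|$. Put
$s=\beta^t$ and $x=d/M$, so that $\lambda^{-t}=s^{-xM}$. Lemma~\ref{lem:key}
gives
\begin{equation}\label{eq:riskbound}
E\,\ell(\hat z,z^*)\le\ee^{-N}
+CM9^t\ee^{(2+4t)\delta M}\big[s^{-x}\{\pi+(1-\pi)s\}\big]^M.
\end{equation}

We may assume $\epsilon\le1$. Let $s_0=\epsilon\pi/4$ and define $t_0$ by
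$\beta^{t_0}=s_0$. Replacing any $s<s_0$ by $s_0$ multiplies the square bracket
by at most $1+s_0/\pi\le\ee^{\epsilon/4}$. By \eqref{eq:dual}, some
$t\in[0,t_0]$ therefore makes the bracket at most $\ee^{-I(x)+\epsilon/4}$.
Take $\delta=\epsilon/(8+16t_0)$. For $M\le c\log N$ we also have
$\ee^{-N}\le\pi^M\le\ee^{-MI(x)}$. The right side of \eqref{eq:riskbound} is
then at most $(1+CM9^{t_0})\ee^{-M\{I(x)-\epsilon/2\}}$. The prefactor is at
most $\ee^{\epsilon M/2}$ for large $M$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\alpha=\min\{\kappa,(1-K\kappa)/2\}$. Choose a set $A$ of $r$ nodes with
$1\le r\le\alpha N$, and split the other nodes as evenly as possible into
$D_1,\dots,D_K$. For large $N$, each $D_l$ has at least $\kappa N$ nodes. For
$k=1,2$, let $z^{(k)}$ give label $l$ to $D_l$ and label $k$ to $A$. Then
$\ell(z^{(1)},z^{(2)})=r/N$, because any permutation other than the identity
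mislabels a whole set $D_l$.

Let $P_k$ be any mixture of laws of the data that satisfy (A1)--(A3) with
membership $z^{(k)}$. The triangle inequality for $\ell$ gives
\begin{equation}\label{eq:lecam}
\cR\ge\frac{r}{2N}\,\|P_1\wedge P_2\|,
\end{equation}
where $\|P_1\wedge P_2\|$ is the sum over all outcomes of the smaller of the
two probabilities. In this proof $r=\lfloor\alpha N\rfloor$.

We call $[D_l,D_l]$ the $l$th \emph{core}. Under $P_k$ we call $[A,A\cup D_k]$
the \emph{fringe}. All other pairs lie between communities, and their edges are
independent Bernoulli$(q)$. When the cores have the same law under $P_1$ and
$P_2$, we write $P_0$ for the law that keeps the cores and makes every other
edge independent Bernoulli$(q)$.

\smallskip
\emph{Part (a).} For $p=\mu_{ll}$, let $X_l$ take the values $q$, $1$, $0$ with
probabilities
\[
\pi_l,\qquad p-\pi_lq,\qquad 1-p-\pi_l(1-q).
\]
These are nonnegative by \eqref{eq:pi}. We have $EX_l=p$ and
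\[
\operatorname{Var}X_l=p(1-p)-\pi_lq(1-q)\ge\rho p(1-p).
\]
Edges that are independent Bernoulli$(X_l)$ given $X_l$ thus have mean $p$ and
a common correlation of at least $\rho$.

First use an independent copy of $X_l$ for each community $l$ in each network.
This satisfies (A3) with $\lambda=1$. With probability $(\pi_1\pi_2)^M$ we have
$X_1=X_2=q$ in all networks. Given this event, the data have the same law under
the two memberships. Hence $\|P_1\wedge P_2\|\ge(\pi_1\pi_2)^M$.

Next, under $P_k$, give the fringe its own independent copy of $X_k$. The
fringe and each core contain at least $\lambda_0N^2+1$ pairs, for some
$\lambda_0(K,\kappa)>0$. So (A3) holds for $\lambda\le\lambda_0$. Now
$P_k\ge\pi_k^MP_0$, and hence $\|P_1\wedge P_2\|\ge\min(\pi_1,\pi_2)^M$.

\smallskip
\emph{Part (b), first claim.} In each network, let all edges of core $l$ equal
one Bernoulli$(q)$ variable, independently over $l$. Under $P_k$, with
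probability $\rho$ the whole fringe copies core $k$. Otherwise its edges are
independent Bernoulli$(q)$. Every within-community correlation is $1$ or
$\rho$, and $P_k\ge(1-\rho)^MP_0$.

\smallskip
\emph{The affine construction.} Let
$d_0=\lfloor\log_2\{\kappa^2/(9\lambda)\}\rfloor$, and suppose for now that
$d_0\ge2$. Give each core pair a \emph{type} in $\mathbb F_2^{d_0}$, using the
types as evenly as possible within each core. A core has at least
$\kappa^2N^2/3$ pairs, so each type occurs in it at least
$\lfloor3\lambda N^2\rfloor\ge\lambda N^2+1$ times. Give the fringe pairs
independent uniform types. The types are the same in all $M$ networks, and
$P_k$ is the mixture over the fringe types.

Choose an integer $b$ and a function $\phi:\mathbb F_2^b\to[0,1]$ which, under
the uniform law, has mean $q$ and variance $\rho'q(1-q)$ with $\rho'\ge\rho$.
To do so, let $\phi$ take values in $\{0,1\}$ except at one point. Its variance
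is then at least $q(1-q)-2^{-b-2}$, so a constant $b$ suffices. For $q=1/2$ we
take $b=1$, $\phi(0)=0$ and $\phi(1)=1$, so that $\rho'=1$.

Independently for each network $m$ and community $l$, draw a uniform affine map
$\Gamma_l^m:\mathbb F_2^{d_0}\to\mathbb F_2^b$. Independently of these maps,
declare each network \emph{active} with probability $\rho/\rho'$, independently
over $m$. Given all these choices, the edges are independent, with the
following laws in network $m$. A pair of type $\nu$ in core $l$ is
Bernoulli$(\phi(\Gamma_l^m\nu))$. Under $P_k$, a fringe pair of type $\nu$ is
Bernoulli$(\phi(\Gamma_k^m\nu))$ if the network is active, and Bernoulli$(q)$
otherwise.

A uniform affine map takes independent uniform values at any two distinct
points. For fixed types, all means are therefore $q$, and pairs of different
types are uncorrelated. Two pairs of the same type in one community have
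correlation $\rho'$ if both are in the core, and $\rho$ otherwise. Thus
(A1)--(A3) hold for every assignment of fringe types.

Let $X\sim\mathrm{Bin}(M,\rho/\rho')$ count the active networks, and put
$B=P(bX\le d_0-2)$. Let $\Omega_k$ be the event that $bX\le d_0-2$ and that the
$bX$ rows of the linear parts of $\Gamma_k^m$, over active $m$, are linearly
independent. Any $j\le d_0-2$ independent uniform vectors of
$\mathbb F_2^{d_0}$ are linearly dependent with probability at most
$2^{j-d_0}\le1/4$. Writing $\Gamma$ for the collection of all maps and
$\theta_k=P(\Omega_k\mid\Gamma)$, we get $\theta_k\le B$ and
$E\theta_k\ge3B/4$.

Fix maps and activity indicators in $\Omega_k$. For a uniform type $\nu$, the
values $\Gamma_k^m\nu$ over active $m$ are independent and uniform. After
averaging over the fringe types, all fringe edges in all networks are therefore
independent Bernoulli$(q)$, and independent of the other edges. Hence
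$P_k(\cdot)\ge E\{\theta_kP_0(\cdot\mid\Gamma)\}$, and
\[
\|P_1\wedge P_2\|\ge E\min(\theta_1,\theta_2)
\ge E(\theta_1+\theta_2-B)\ge B/2.
\]

\smallskip
\emph{Part (b), second claim, and part (c).} If $1\le M\le c\log(1/\lambda)$
with $c$ small, then $bM\le d_0-2$, so $B=1$. This completes (b). For $q=1/2$
we have $B=P\{\mathrm{Bin}(M,\rho)\le d_0-2\}$. Also
$d_0-2\ge\log_2(1/\lambda)-C$ with $C=3+\log_2(9/\kappa^2)$. This proves (c)
when $d_0\ge2$. When $d_0<2$, part (c) is the first claim of (b). \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Let $\mathsf h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. Choose
$0<\delta<\min(1/2,1-\pi)$ so small that
\[
\pi_\delta:=\ee^{\mathsf h(\delta)}\Big(\frac{\pi}{1-\delta}\Big)^{1-\delta}
\le\pi\ee^{\epsilon/3},
\]
and then set
\[
g=\Big\lceil\frac{\log(2/\pi)}{2\delta^3(1-\beta)^2}\Big\rceil,\qquad
c_0=\frac{\epsilon}{12g}.
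\]
Note that $\pi\le\pi_\delta$.

\smallskip
\emph{Errors of one certificate.} Condition on $U$ and $\cP$, and fix a set $T$
of $g$ pairs. Suppose first that $T\subseteq[V_a,V_b]$ with $a\ne b$. Take
$q=\mu_{ab}$ and fix a reference. By (A2), given the reference values, the
terms in \eqref{eq:hit} are independent, have mean one, and lie in
$[0,1/(1-\beta)]$. So \eqref{eq:hit} has probability at most
$\exp\{-2g\delta^2(1-\beta)^2\}$ in each network. It holds in at least
$\delta M$ networks with probability at most
\[
2^M\exp\{-2g\delta^3(1-\beta)^2M\}\le\pi^M.
\]
There are at most $(n^2+2)^g$ references. Hence $T$ is certified with
probability at most $(n^2+2)^g\pi^M$.

Suppose instead that $T\subseteq\cE_k$ and that each member of $T$ has a
partner in $\cP\setminus T$. We call such a set \emph{supported}. For each
$q\in\cQ$, Lemma~\ref{lem:one}(i) provides a reference for which the left side
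of \eqref{eq:hit} has mean at most $\pi$. By Markov's inequality,
\eqref{eq:hit} fails in a given network with probability at most
$\pi/(1-\delta)$. There are at most $\ee^{\mathsf h(\delta)M}$ sets of fewer
than $\delta M$ networks. Hence $T$ fails to be certified with probability at
most $K^2\pi_\delta^M$.

\smallskip
\emph{A good event for each node.} Fix $i\in[N]$ and put
$\cE^{(i)}=[U\cup\{i\},U\cup\{i\}]$. Let $\Omega^{(i)}$ be the event that
\begin{enumerate}
\item[(1)] $|U\cap V_k|\ge3gK$ for all $k$;
\item[(2)] every within-community pair in $\cE^{(i)}$ has a partner in $\cP$;
\item[(3)] no set $\cE^{(i)}\cap[V_a,V_b]$ with $a\ne b$ is flagged;
\item[(4)] every supported subset of $\cE^{(i)}$ is certified.
\end{enumerate}
If $n\ge N$, then (1) and (2) always hold for large $N$. Suppose $n<N$. For $C$
large, $M\ge C\log(\ee/\lambda)$ implies $n\ge1/\lambda$ and
$\kappa n/2\ge3gK$. By Hoeffding's inequality, (1) fails with probability at
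most $K\ee^{-\kappa^2n/2}$. A uniform pair is a partner of a given
within-community pair with probability at least $\lambda\kappa^2/2$. So (2)
fails with probability at most $(n+1)^2\ee^{-\kappa^2n/2}$. Since
$n\ge\ee^{c_0M}$, both bounds are at most $\pi^M$ for large $M$.

The set $\cE^{(i)}$ has at most $(n+1)^{2g}$ subsets of size $g$. For large $M$
we obtain
\begin{equation}\label{eq:good}
1-P(\Omega^{(i)})\le2\pi^M+(n+1)^{2g}\{(n^2+2)^g+K^2\}\pi_\delta^M
\le C\ee^{4gc_0M}\pi_\delta^M\le(\pi\ee^\epsilon)^M.
\end{equation}

\smallskip
\emph{Correctness on $\Omega^{(i)}$.} We claim that every
$S\subseteq\cE^{(i)}\cap\cE_k$ with $|S|\ge3g$ is flagged. By (2), choose a
partner in $\cP$ for each $e\in S$. Form a graph on $S$ by joining $e$ to its
chosen partner whenever that partner lies in $S$. Every subgraph has at most as
many edges as vertices, and so has a vertex of degree at most two. The graph is
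therefore $3$-colorable. Any $g$ members of its largest color class form a
supported set, which is certified by (4). This proves the claim.

By (1), Step~2 examines a tuple with $A_k\subseteq V_k$ for all $k$. By the
claim and (3), this tuple produces the true partition of $U$, and that
partition is accepted. Conversely, suppose a partition splits some $U\cap V_k$.
By (1), one class contains at least $3g$ nodes of $V_k$, and another class
contains a node of $V_k$. The rectangle between these two classes is flagged,
so the partition is rejected. An accepted partition thus splits no community
and has $K$ nonempty classes. It is the true partition of $U$ up to a
permutation $\sigma$, which does not depend on $i$.

The claim and (3) now give $\tilde z_i=\sigma(z_i^*)$ on $\Omega^{(i)}$. Hence
$N\ell(\tilde z,z^*)$ is at most the number of nodes $i$ for which
$\Omega^{(i)}$ fails. Both assertions follow from \eqref{eq:good}. \qed

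\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}}

Fix $\epsilon>0$ and take $c$ from Theorem~\ref{thm:pattern}. For the terms of
the sequence with $M\le c\log N$, that theorem eventually gives
$\cR\le\exp[-M\{I(d/M)-\epsilon\}]$. Along the other terms
$\log(\ee/\lambda)=o(M)$. There Theorem~\ref{thm:alg} gives the same bound,
because $I(d/M)\le\log(1/\pi)$. This proves \eqref{eq:main}.

In case (i), take $C$ from Theorem~\ref{thm:lower}(c) and let
$j=\lfloor\min\{(d-C)_+,\rho M\}\rfloor$. The standard bound
$\binom Mj\ge\ee^{M\mathsf h(j/M)}/(M+1)$ gives
\[
\cR\ge c\,P\{\mathrm{Bin}(M,\rho)=j\}\ge\frac{c}{M+1}\,\ee^{-MI(j/M)}.
\]
Since $|j/M-\min(d/M,\rho)|\le(C+1)/M$ and $I$ is uniformly continuous,
$I(j/M)=I(d/M)+o(1)$. In case (ii), $I(d/M)\to\log(1/\pi)$, and
Theorem~\ref{thm:lower}(a) or (b) gives $\cR\ge c\pi^M$.

For the first claim of the corollary, discard networks until
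$M=\lceil(1+\epsilon)d/\rho\rceil$. Then $M\to\infty$ and
$I(d/M)\ge I_0:=I(\rho/(1+\epsilon))>0$. Apply Theorem~\ref{thm:pattern} with
accuracy $I_0/2$. Its upper limit on $M$ is met when $\lambda\ge N^{-c}$ with
$c$ small enough. The second claim follows from Theorem~\ref{thm:lower}(c) and
Markov's inequality, which gives
\[
P\{\mathrm{Bin}(M,\rho)\le d-C\}\ge1-\frac{(1-\epsilon)d}{d-C}
\longrightarrow\epsilon. \tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:boundary}}

We use the notation of Appendix~\ref{app:lower} and code the edges by $\pm1$.
Take $n_0=\lfloor\kappa^2N^2/6\rfloor$ types, each occurring at least twice in
each core. In network $m$, all pairs of type $\nu$ in core $l$ equal a fair
sign $\xi^m_{l\nu}$, and these signs are independent. The fringe pairs receive
independent uniform types. Under $P_k$, a fringe pair of type $\nu$ equals
$\xi_{k\nu}^m$ with probability $(1+\rho)/2$, independently over pairs and
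networks. Every within-community pair has a partner, so (A3) holds with
$\lambda=N^{-2}$.

Given the signs, the fringe patterns are independent. Their common density with
respect to the uniform law on $\{\pm1\}^M$ is
\[
\varphi(y)=\frac1{n_0}\sum_\nu\prod_m(1+\rho\,\xi^m_{k\nu}y_m).
\]
Integrating with respect to that law and averaging over the signs gives
\[
E\int\varphi^2=\frac1{n_0^2}\sum_{\nu,\nu'}
E\prod_m(1+\rho^2\xi^m_{k\nu}\xi^m_{k\nu'})\le1+\frac{\ee^{\rho^2M}}{n_0}.
\]
The fringe has at most $rN$ pairs, and
$\int\varphi\log\varphi\le\int\varphi^2-1$. Hence
$\mathrm{KL}(P_k\|P_0)\le rN\ee^{\rho^2M}/n_0$.

Choose $r=\lfloor c_1N\ee^{-\rho^2M}\rfloor$, with $c_1\le\alpha$ so small that
this divergence is at most $1/8$. Since $\rho<1/8$, we have
$\ee^{\rho^2M}\le2N^{3/4}$, so $r\to\infty$. By Pinsker's inequality, each
$P_k$ is within total variation distance $1/4$ of $P_0$. Thus
$\|P_1\wedge P_2\|\ge1/2$, and \eqref{eq:lecam} gives
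$\cR\ge c\,\ee^{-\rho^2M}$. Finally, $d/M\le\rho/2$, and
$I(x)\ge(\rho-x)^2/(2\rho)$ for $x\le\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}

We may assume that $N$ is large. Let $T=|\cE_k|\asymp N^2$, and let $X_e$,
$e\in\cE_k$, be the standardized edges. They are bounded by a constant. Put
$p_j=\sum_eX_e^j$, and let $s_4$ be their fourth elementary symmetric
polynomial. Newton's identity and $|p_j|\le CT$ give
\[
p_1^4=24s_4+6p_1^2p_2-3p_2^2-8p_1p_3+6p_4\le24s_4+CT(p_1^2+1).
\]
The hypothesis implies $Es_4\le CT\lambda N^2\le CT^2$. With $\omega=Ep_1^2$ we
get $\omega^2\le Ep_1^4\le CT^2+CT\omega$, and so $\omega\le CT$. On the other
hand, (A3) and the nonnegativity of the correlations give
$\omega\ge\rho\lambda T(T-1)$. Hence $\lambda\le CN^{-2}$. \qed

\end{document}
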